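\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\OPT}{{\sf OPT}}
\newcommand{\Tr}{\operatorname{\mathbf{Tr}}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\id}{\boldsymbol{e}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Core-Sets over Symmetric Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The smallest enclosing sphere problem asks for an upper bound of minimum trace in the order of the second-order cone. We pose the same problem over an arbitrary symmetric cone of rank $r$ and determine how much of the optimal value $k$ of the inputs can be guaranteed to retain. For every $k$, some $k$ inputs retain a fraction $(\E\sqrt{\xi})^2$, where $\xi$ follows the Marchenko--Pastur law of ratio $r/k$. This is best possible at every ratio as the rank grows, so the optimal size of an $\eps$-core-set is asymptotically $r/(4\eps)$. We obtain the sharp curve for every Schatten norm in place of the trace. We also find $2\lceil r/\eps\rceil$ inputs whose optimal solution, slightly enlarged, encloses all the others. The main tool is a comparison principle for determinantal sampling, which shows that a volume sample from any family of rank-one elements satisfies the Marchenko--Pastur bound on all regularized log-determinants at once. As an application, we find the exact worst-case loss in quantum state discrimination when the measurement uses an ancilla of a given dimension.
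\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\cK$ be a symmetric cone of rank $r$ with identity $\id$, and write $X\succeq Y$ if $X-Y\in\cK$. The {\em smallest enclosing element} problem for inputs $C_1,\dots,C_n$ is the following pair of primal/dual symmetric cone programs:
\begin{equation}\label{see}\tag{SEE}
\begin{aligned}
\max\quad&\textstyle\sum_i C_i\bullet X_i\\
\text{s.t.}\quad&\textstyle\sum_i X_i=\id,\quad X_i\in\cK
\end{aligned}
\hspace{4em}
\begin{aligned}
\min\quad&\Tr Y\\
\text{s.t.}\quad&Y\succeq C_i\quad\forall i\in[n].
\end{aligned}
\end{equation}
For the second-order cone, an element is a center together with a radius, the order is inclusion of balls, and the trace is proportional to the radius. Then \eqref{see} is the formulation of the {\em smallest enclosing sphere} (SES) problem that Zheng, Varvitsiotis, Tan and Lin~\cite{ZVTL} solve with their primal-dual framework. For the positive semidefinite (PSD) cone, it asks for a centered enclosing ellipsoid with the least sum of squared semi-axes. It is also the problem of optimally discriminating quantum states~\cite{YKL}.

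Translating all inputs by $Z$ adds $\Tr Z$ to the optimal value, so a relative guarantee needs a normalization. We assume throughout that $C_i\in\cK$. For spheres, it suffices to place the origin at one center and to add the largest distance from it to another center to all radii. This at most triples the optimum.

SES has two well-known dimension-free properties. Multiplicative weights solves it in a number of iterations that does not depend on the dimension, and in~\cite{ZVTL} this follows from the fact that second-order cones have rank two. It also has {\em core-sets}: $O(1/\eps)$ of the inputs determine the radius up to a factor $1-\eps$~\cite{BC}. This suggests the following question:
\begin{center}
\parbox{0.85\linewidth}{\centering\em Is the size of a core-set also governed by the rank of the cone, and what is the exact trade-off between size, rank and accuracy?}
\end{center}

We answer the question for a whole family of objectives. For $s>0$ and $Y\in\cK$, let $\|Y\|_s=(\Tr Y^s)^{1/s}$. For nonempty $S\subseteq[n]$, let
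\[
\OPT_s(S)=\min\{\|Y\|_s:\ Y\succeq C_i\ \ \forall i\in S\},
\]
so that $s=1$ is \eqref{see}. Let $\xi_c$ follow the Marchenko--Pastur law with mean $1$ and variance $c$. In Section~\ref{sec:coreset} we prove that, for every symmetric cone and every $k\ge1$,
\begin{equation}\label{eq:main}
\max_{|S|\le k}\OPT_s(S)\ \ge\ \kappa_s(r/k)\,\OPT_s([n]),
\qquad\text{where }\ \kappa_s(c)=(\E\,\xi_c^p)^{1/p},\quad p=\frac{s}{s+1}.
\end{equation}
We also prove that no value of $\kappa_s$ can be increased: for each $s$ and each limiting ratio $r/k$, PSD instances of growing rank match the bound. For the trace, $\kappa_1(c)=1-c/4+O(c^2)$, and the values rounded down are:
\begin{center}
\begin{tabular}{c|ccccc}
$k/r$&$1/2$&$1$&$2$&$4$&$8$\\\hline
$\kappa_1(r/k)$&$0.435$&$0.720$&$0.870$&$0.936$&$0.968$
\end{tabular}
\end{center}
In Section~\ref{sec:enclose} we show that $2\lceil r/\eps\rceil$ inputs determine an approximate solution as well as an approximate value. In Section~\ref{sec:quantum} we show that $\kappa_1(1/\ell)$ is exactly the fraction of the optimal success probability that a quantum measurement with an $\ell$-dimensional ancilla can guarantee.

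The core-sets are drawn by volume sampling, which we analyze in Section~\ref{sec:sampling}. Independent sampling cannot give \eqref{eq:main}: on the standard basis of $\R^r_+$ with $k=r$, it retains only about a fraction $0.632$. We compare the volume sample with an auxiliary sample in which part of the repulsion has been replaced by Poisson noise. The auxiliary sample is easy to analyze by entropy. It is used only in the analysis, so we may choose a different one at each scale of the spectrum.

{\bf Related work.}
For points in Euclidean space, the case $k=2$ is Jung's theorem~\cite{Jung}. Core-sets for SES were introduced by B\u adoiu, Har-Peled and Indyk~\cite{BHI}, and B\u adoiu and Clarkson~\cite{BC} found their optimal size. Brandenberg and K\"onig~\cite{BK} showed that dimension-free core-sets do not exist for containment in homothets of a general convex body. Deconinck and Terhal~\cite{DT} observed that qubit discrimination is an SES problem.

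The closest earlier result is Tomczak-Jaegermann's theorem that $r$ vectors determine the $2$-summing norm of a rank-$r$ operator up to a factor $\sqrt2$~\cite{TJ79,TJ89}. Applied to the seminorm $v\mapsto\max_i(v^*C_iv)^{1/2}$, it gives \eqref{eq:main} with constant $1/2$ for real and complex PSD cones, $s=1$ and $k=r$. Kotowski and Oszmaniec~\cite{KO} proved theorems on the stronger task of simulating a measurement. For discrimination, these give the fractions $0.02$ without an ancilla, $1/8$ with one ancilla qubit, and $1-O(\ell^{-1/2})$ with an $\ell$-dimensional ancilla. The mean of $\sqrt{\xi_c}$ also appears in the Gaussian rounding of Bandeira, Kennedy and Singer~\cite{BKS}, where the random matrix is Gaussian by construction.

The limit $s\to0$ corresponds to minimum-volume ellipsoids and $D$-optimal design, for which small core-sets are known~\cite{TY,MSTX}. Volume sampling and interlacing polynomials give strong bounds for the $D$, $A$ and $E$ design criteria~\cite{NST,LWZ}. Each of those criteria is controlled by one coefficient, one ratio of coefficients, or one root of a characteristic polynomial, whereas we need the polynomial at all negative arguments simultaneously. For real matrices and $k\ge r$, our sampling law is the volume-rescaled sampling of Derezi\'nski, Warmuth and Hsu~\cite{DWH}. Our comparison principle is related to Lyons' monotonicity of determinantal measures in the kernel~\cite{Lyons}, and to comparisons of determinantal and Poisson processes~\cite{BY}. We use neither result.

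\section{Preliminaries}\label{sec:prelim}

\subsection{Determinants in Euclidean Jordan algebras}

Let $\cJ$ be a Euclidean Jordan algebra (EJA) of rank $r$ with cone of squares $\cK$ and inner product $X\bullet Y=\Tr(X\circ Y)$. The determinant is the product of the eigenvalues, and is a homogeneous polynomial of degree $r$. A {\em rank-one element} is a positive multiple of a primitive idempotent. These elements generate the extreme rays of $\cK$. The {\em quadratic representation} is $P(X)Y=2X\circ(X\circ Y)-X^2\circ Y$. We use the following standard facts~\cite[Ch.~II--IV]{FK}, which include the exceptional algebra.
\begin{itemize}
\item The map $P(X)$ is self-adjoint, sends $\cK$ into $\cK$, and satisfies $P(X)\id=X^2$ and $\det(P(X)Y)=(\det X)^2\det Y$. If $X$ is invertible, then $P(X)^{-1}=P(X^{-1})$, so $P(X)$ preserves rank-one elements.
\item For $X\succ0$, the gradients of $\ln\det X$ and $\Tr X^p$ are $X^{-1}$ and $pX^{p-1}$. The derivative of $X\mapsto X^{-1}$ is $-P(X^{-1})$.
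\item If $Q$ is a primitive idempotent, then $P(Q)X=(Q\bullet X)Q$.
\item If $M\in\cK$ has $r'$ nonzero eigenvalues, then all $U$ with $0\preceq U\preceq M$ lie in a Peirce subalgebra of rank $r'$, with the same trace, in which $M$ is invertible.
\end{itemize}
Multiplication by $Z$ commutes with multiplication by $Z^{-1}$. Expanding the definition of $P$ therefore gives
\begin{equation}\label{eq:expand}
P(Z-H)Z^{-1}=Z-2H+P(H)Z^{-1}.
\end{equation}
We write $z^J=\prod_{i\in J}z_i$, and quotients of vectors are taken componentwise.

\begin{lemma}\label{lem:det}
Let $B\in\cK$ and let $W_1,\dots,W_m$ be rank-one elements.
\begin{enumerate}
\item[(a)] The polynomial $\det(B+\sum_iz_iW_i)$ is multi-affine in $z$, with non-negative coefficients.
\item[(b)] We have $(\nabla\det)(B+\sum_iz_iW_i)=\sum_{J\subseteq[m]}z^JR_J$ for some $R_J\in\cK$.
\item[(c)] We have $\det(\id+W_1+W_2)=(1+\Tr W_1)(1+\Tr W_2)-W_1\bullet W_2$.
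\end{enumerate}
\end{lemma}

\begin{proof}
For $Y\succ0$ and rank-one $W$, applying $P(Y^{-1/2})$ gives $\det(Y+tW)=(1+t\,W\bullet Y^{-1})\det Y$. Since $\det$ is a polynomial, $\det(Y+tW)$ is affine in $t$ for every $Y\in\cJ$. If $B=0$, the polynomial in (a) is thus multi-affine and homogeneous of degree $r$. Its coefficient of $z^I$, for $|I|=r$, is $\det(\sum_{i\in I}W_i)\ge0$. The general case follows by adding the idempotents of $B$ to the family.

For a primitive idempotent $Q$, the polynomial $Q\bullet(\nabla\det)(B+\sum_iz_iW_i)$ is the coefficient of $t$ in $\det(B+\sum_iz_iW_i+tQ)$. So (b) follows from (a) and the self-duality of $\cK$.

Finally, put $X=z_1W_1+z_2W_2$. By (a), $\det(\id+X)$ has degree at most two in $z$, so it equals $1+\Tr X+\frac12((\Tr X)^2-X\bullet X)$. Since $W_i\bullet W_i=(\Tr W_i)^2$, this gives (c).
\end{proof}

\subsection{The Marchenko--Pastur law}

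For $c>0$, put $c_\pm=(1\pm\sqrt c)^2$ and $\alpha=\min\{1,1/c\}$. The random variable $\xi_c$ has density $\sqrt{(c_+-x)(x-c_-)}/(2\pi cx)$ on $[c_-,c_+]$ and an atom of mass $1-\alpha$ at $0$. Its law is the limiting spectral distribution of $GG^*/k$, where $G$ is a real or complex $r\times k$ standard Gaussian matrix and $r/k\to c$. Its mean, variance and third central moment are $1$, $c$ and $c^2$. The quadratic equation for its Stieltjes transform says that, for $\lambda>0$,
\begin{equation}\label{eq:stieltjes}
\theta=\E\frac{\lambda\xi_c}{1+\lambda\xi_c}\in(0,\alpha)\quad\text{satisfies}\quad\theta=\lambda(1-\theta)(1-c\theta).
\end{equation}
See~\cite[Ch.~3]{BS} for these facts. Define
\[
h(\theta)=-\theta\ln\theta-(1-\theta)\ln(1-\theta),\qquad\chi(\theta)=\theta+(1-\theta)\ln(1-\theta).
\]
The function $\chi$ is convex on $[0,1]$ and $\chi(0)=0$.

\begin{lemma}\label{lem:mp}
For $\lambda>0$, we have $\displaystyle\E\ln(1+\lambda\xi_c)=\max_{0<\theta<\alpha}\Big\{\theta\ln\lambda+h(\theta)-\frac{\chi(c\theta)}{c}\Big\}$.
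\end{lemma}

\begin{proof}
The objective is strictly concave, and its derivative is $\ln(\lambda(1-\theta)(1-c\theta)/\theta)$. Its maximizer is therefore the $\theta$ of \eqref{eq:stieltjes}. Both sides then have derivative $\theta/\lambda$ in $\lambda$. Both tend to $0$ as $\lambda\to0$, because $\theta\le\lambda$.
\end{proof}

For $0<p<1$, a change of variables shows that there is a constant $L_p>0$ with
\begin{equation}\label{eq:power}
x^p=L_p\int_0^\infty\ln(1+tx)\,t^{-1-p}\,dt\qquad\text{for all }x\ge0.
\end{equation}
As $c$ grows, $\chi(c\theta)/c$ increases and $\alpha$ does not. By Lemma~\ref{lem:mp} and \eqref{eq:power}, $\kappa_s(c)$ is non-increasing in $c$. We also have
\begin{equation}\label{eq:kappa}
\kappa_1(c)\ge\frac1{1+c},\qquad\text{and}\qquad\kappa_1(c)=1-\frac c4+O(c^2)\ \text{ as }c\to0.
\end{equation}
The first bound is H\"older's inequality $\E\xi_c\le(\E\sqrt{\xi_c})^{2/3}(\E\xi_c^2)^{1/3}$. The second follows by expanding $\sqrt x$ to third order at $1$, since $|\xi_c-1|=O(\sqrt c)$.

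\section{Volume sampling over symmetric cones}\label{sec:sampling}

In this section we fix rank-one elements $U_1,\dots,U_m$ with $M=\sum_iU_i\succ0$, and an integer $k\ge1$. We want to replace $M$ by a weighted sum of at most $k$ of its terms. Put
\[
c=\frac rk,\qquad V_i=P(M^{-1/2})U_i,\qquad x_i=\Tr V_i,\qquad\mu_i=\frac{x_i}c .
\]
Then $\sum_iV_i=\id$, $\sum_ix_i=r$ and $\sum_i\mu_i=k$.

\begin{center}
\fbox{\begin{minipage}{.93\linewidth}
{\bf Volume sampling of size $k$}

\medskip
Draw a set $I\subseteq[m]$ of size $r$ with probability $\det(\sum_{i\in I}V_i)$.
\begin{itemize}
\item If $k<r$, keep a uniformly random $k$-subset of $I$.
\item If $k\ge r$, add $k-r$ independent indices, each equal to $i$ with probability $x_i/r$.
\end{itemize}
Let $\nu_i$ be the number of occurrences of $i$, and output $\widehat M=\sum_i(\nu_i/\mu_i)\,U_i$.
\end{minipage}}
\end{center}

By Lemma~\ref{lem:det}(a), $\det(\sum_iz_iV_i)$ is the probability generating polynomial of $I$. Differentiating it at $z=\mathbf1$ gives $\Pr[i\in I]=x_i$. Hence $\E\nu_i=\mu_i$ in both cases. Our goal is a lower bound on the expectation of
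\[
F(\nu)=\ln\det\Big(\id+\sum_i\frac{\nu_i}{\mu_i}U_i\Big),\qquad\nu\in\mathbb Z_{\ge0}^m .
\]
We first describe the ingredients and then state the bound.

\medskip\noindent{\bf Second differences of $F$.}
Let $\mathbf1_J$ be the indicator vector of $J$, and let $\partial_iF(\nu)=F(\nu+\mathbf1_{\{i\}})-F(\nu)$.

\begin{lemma}\label{lem:hessian}
For every $\nu$, the matrix $(\partial_i\partial_jF(\nu))_{i,j\in[m]}$ is negative semidefinite and has non-positive entries.
\end{lemma}

\begin{proof}
Let $Y=\id+\sum_i(\nu_i/\mu_i)U_i$ and $W_i=P(Y^{-1/2})U_i/\mu_i$. For all $i$ and $j$, including $i=j$, Lemma~\ref{lem:det}(c) gives
\[
\partial_i\partial_jF(\nu)=\ln(1-g_{ij})=-\sum_{l\ge1}\frac{g_{ij}^{\,l}}l,\qquad\text{where }\ g_{ij}=\frac{W_i\bullet W_j}{(1+\Tr W_i)(1+\Tr W_j)}\in[0,1).
\]
The matrix $(g_{ij})$ is a Gram matrix. By the Schur product theorem, all its entrywise powers are positive semidefinite.
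\end{proof}

\medskip\noindent{\bf Trading repulsion for noise.}
Write $H=\sum_i(z_i-1)V_i$. For $0\prec\Gamma\preceq\id$, define
\[
g_\Gamma(z)=\det\Gamma\cdot\det(\Gamma^{-1}+H)=\det\Gamma\cdot\det\Big(\Gamma^{-1}-\id+\sum_iz_iV_i\Big).
\]
By Lemma~\ref{lem:det}(a) and $g_\Gamma(\mathbf1)=1$, this is the generating polynomial of a random set $J\subseteq[m]$, and $\Pr[i\in J]=V_i\bullet\Gamma$. Suppose further that $\Gamma\preceq\alpha\id$, where $\alpha=\min\{1,1/c\}$. Then $V_i\bullet\Gamma\le\mu_i$. Let $\zeta_1,\dots,\zeta_m$ be Poisson variables with means $\mu_i-V_i\bullet\Gamma$, independent of each other and of $J$. We write $\E_\Gamma$ for expectation over
\[
\nu=\mathbf1_J+\zeta .
\]
All these laws have the same mean $\mu$. The next lemma is the comparison principle on which the paper rests.

\begin{lemma}\label{lem:compare}
If $0\prec\Gamma_0\preceq\Gamma_1\preceq\alpha\id$, then $\E_{\Gamma_0}F\le\E_{\Gamma_1}F$.
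\end{lemma}

\begin{proof}
Let $\Delta=\Gamma_1-\Gamma_0\in\cK$ and $\Gamma=\Gamma_0+t\Delta$ for $t\in[0,1]$. The generating function of $\nu$ is
\[
\mathcal G_t(z)=g_\Gamma(z)\,\Pi_t(z),\qquad\text{where }\ \Pi_t(z)=\exp\Big(\sum_i\mu_i(z_i-1)-\Gamma\bullet H\Big)
\]
is the generating function of $\zeta$. For $z>0$, the element $Z=\Gamma^{-1}+H$ is positive definite. By \eqref{eq:expand},
\[
\frac d{dt}\ln g_\Gamma(z)=\Delta\bullet\big(\Gamma^{-1}-P(\Gamma^{-1})Z^{-1}\big)=\Delta\bullet H-\Delta\bullet P(H)Z^{-1}.
\]
The term $\Delta\bullet H$ cancels against the derivative of $\ln\Pi_t$. By Lemma~\ref{lem:det}(b), $(\det Z)Z^{-1}=\sum_Jz^JR_J$, where the $R_J\in\cK$ depend on $t$ but not on $z$. Therefore
\begin{equation}\label{eq:evolution}
\begin{aligned}
\frac d{dt}\mathcal G_t(z)&=-\det\Gamma\cdot\Pi_t(z)\sum_Jz^J\,\Delta\bullet P(H)R_J\\
&=-\det\Gamma\cdot\Pi_t(z)\sum_Jz^J\sum_{i,j}a^J_{ij}(z_i-1)(z_j-1).
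\end{aligned}
\end{equation}
Here $(a^J_{ij})$ is the symmetric matrix of the quadratic form $y\mapsto\Delta\bullet P(\sum_iy_iV_i)R_J$ on $\R^m$. This form is non-negative, because $P(X)$ maps $\cK$ into $\cK$ for every $X\in\cJ$.

Both sides of \eqref{eq:evolution} are entire functions of $z$, so their Taylor coefficients agree. Multiply the coefficient of $\prod_iz_i^{\nu_i}$ by $F(\nu)$ and sum over $\nu$. The sums converge absolutely and uniformly in $t$, since the coefficients have Poisson tails and $F$ grows logarithmically. Each factor $z_i-1$ becomes a difference $\partial_i$, and we get
\[
\frac d{dt}\E_\Gamma F=-\det\Gamma\sum_J\E_\zeta\sum_{i,j}a^J_{ij}\,\partial_i\partial_jF(\mathbf1_J+\zeta).
\]
By Lemma~\ref{lem:hessian}, each inner sum pairs a positive semidefinite matrix with a negative semidefinite one. The derivative is therefore non-negative.
\end{proof}

\medskip\noindent{\bf Fixing the sample size.}
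The law with $\Gamma=\alpha\id$ is volume sampling with a random size. Fixing the size can only help.

\begin{lemma}\label{lem:size}
Volume sampling of size $k$ satisfies $\E F(\nu)\ge\E_{\alpha\id}F$.
\end{lemma}

\begin{proof}
Suppose that $k\ge r$, so $\alpha=1$. Under $\E_{\id}$, the set $J$ has the law of $I$, and $\zeta$ counts a Poisson number, with mean $k-r$, of independent indices with law $x/r$. Let $f(l)$ be the expectation of $F$ on $I$ together with $l$ such indices.

Suppose instead that $k<r$, so $\alpha=k/r$. Then $\zeta=0$ and $g_{\alpha\id}(z)=\det(\sum_i(1-\alpha+\alpha z_i)V_i)$. So $J$ is obtained by keeping each element of $I$ independently with probability $\alpha$, and its size has mean $k$. Let $f(l)$ be the expectation of $F$ on the first $l$ elements of $I$ in a uniformly random order.

In both cases, the indices in positions $l+1$ and $l+2$ are exchangeable given the earlier ones. Hence $f(l+2)-2f(l+1)+f(l)$ is an average of entries $\partial_i\partial_jF$, and is non-positive by Lemma~\ref{lem:hessian}. The claim is Jensen's inequality for the concave sequence $f$.
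\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{thm:logdet}
Let $\lambda_1,\dots,\lambda_r$ be the eigenvalues of $M$. For every $k\ge1$ and every $t>0$, volume sampling of size $k$ satisfies
\[
\E\ln\det(\id+t\widehat M)\ \ge\ \sum_{a=1}^r\E\ln(1+t\lambda_a\,\xi_{r/k}).
\]
\end{theorem}

\begin{proof}
Multiplying all $U_i$ by $t$ does not change the law of $\nu$, so we may take $t=1$. Write $M=\sum_a\lambda_aQ_a$ in a Jordan frame. Choose any $\theta_1,\dots,\theta_r\in(0,\alpha)$, and put $\Theta=\sum_a\theta_aQ_a$. By Lemmas~\ref{lem:compare} and~\ref{lem:size}, the left side is at least $\E_\Theta F$. By Lemma~\ref{lem:mp}, it then suffices to show that
\begin{equation}\label{eq:goal}
\E_\Theta F\ \ge\ \sum_a\Big(\theta_a\ln\lambda_a+h(\theta_a)-\frac{\chi(c\theta_a)}c\Big).
\end{equation}

Write $g_\Theta(z)=\sum_Jb(J)z^J$ and $\det(\id+\sum_iz_iU_i)=\sum_JD(J)z^J$. We first compare these two families of coefficients. By Lemma~\ref{lem:det}(a), there are numbers $d(A,J)\ge0$ with
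\[
\det\Big(\sum_ay_aQ_a+\sum_iz_iV_i\Big)=\sum_{A\subseteq[r]}\sum_{J\subseteq[m]}d(A,J)\,y^{[r]\setminus A}z^J .
\]
At $z=\mathbf1$ the left side is $\prod_a(1+y_a)$, so $\sum_Jd(A,J)=1$ for every $A$. Substitute $y_a=1/\theta_a-1$ and $y_a=1/\lambda_a$ in turn, and use $\det(\id+\sum_iz_iU_i)=\det M\cdot\det(M^{-1}+\sum_iz_iV_i)$. This gives
\[
b(J)=\sum_A\beta(A)\,d(A,J),\qquad D(J)=\sum_A\lambda^A\,d(A,J),\qquad\text{where }\ \beta(A)=\theta^A(1-\theta)^{[r]\setminus A}.
\]
In particular, $b$ and $D$ have the same support. Under the joint law $\beta(A)d(A,J)$, the ratio $D(J)/b(J)$ is the conditional expectation of $\lambda^A/\beta(A)$ given $J$. By Jensen's inequality,
\begin{equation}\label{eq:coeff}
\E_\Theta\ln\frac{D(J)}{b(J)}\ \ge\ \sum_A\beta(A)\ln\frac{\lambda^A}{\beta(A)}=\sum_a\big(\theta_a\ln\lambda_a+h(\theta_a)\big).
\end{equation}

Next we account for the noise. Let $\pi_i=V_i\bullet\Theta$ and $\omega_i=\mu_i-\pi_i>0$. Let $\mathrm{Poi}_\omega$ be the product Poisson law with means $\omega$. Since $\mathrm{Poi}_\omega(\nu-\mathbf1_J)=(\nu/\omega)^J\,\mathrm{Poi}_\omega(\nu)$, the law of $\nu$ has density
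\[
\rho(\nu)=\sum_Jb(J)(\nu/\omega)^J
\]
with respect to $\mathrm{Poi}_\omega$. The conditional probability of $J$ given $\nu$ is $b(J)(\nu/\omega)^J/\rho(\nu)$. Hence
\[
\exp F(\nu)=\sum_JD(J)(\nu/\mu)^J=\rho(\nu)\cdot\E_\Theta\Big[\frac{D(J)}{b(J)}\Big(\frac\omega\mu\Big)^J\ \Big|\ \nu\Big].
\]
Taking logarithms and applying Jensen's inequality again, we obtain
\begin{equation}\label{eq:gibbs}
\E_\Theta F\ \ge\ \E_\Theta\ln\rho(\nu)+\E_\Theta\ln\frac{D(J)}{b(J)}+\sum_i\pi_i\ln\frac{\omega_i}{\mu_i}.
\end{equation}
The relative entropy of the law of $\nu$ with respect to $\mathrm{Poi}_\mu$ is non-negative, and $\E_\Theta\nu=\mu$. So
\begin{equation}\label{eq:kl}
\E_\Theta\ln\rho(\nu)\ \ge\ \E_\Theta\ln\frac{\mathrm{Poi}_\mu(\nu)}{\mathrm{Poi}_\omega(\nu)}=\sum_i\Big(\mu_i\ln\frac{\mu_i}{\omega_i}-\pi_i\Big).
\end{equation}
Combining \eqref{eq:coeff}, \eqref{eq:gibbs} and \eqref{eq:kl} gives
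\[
\E_\Theta F\ \ge\ \sum_a\big(\theta_a\ln\lambda_a+h(\theta_a)\big)-\sum_i\mu_i\,\chi\Big(\frac{\pi_i}{\mu_i}\Big).
\]
Finally, $\pi_i/\mu_i$ is the average of the numbers $c\theta_a$ with weights $V_i\bullet Q_a/x_i$. Since $\chi$ is convex and $\sum_iV_i\bullet Q_a=1$,
\[
\sum_i\mu_i\,\chi\Big(\frac{\pi_i}{\mu_i}\Big)\le\sum_{i,a}\frac{V_i\bullet Q_a}c\,\chi(c\theta_a)=\sum_a\frac{\chi(c\theta_a)}c .
\]
This proves \eqref{eq:goal}.
\end{proof}

\medskip\noindent{\bf From logarithms to powers.}
The sampling law does not depend on $t$, so Theorem~\ref{thm:logdet} can be integrated over $t$. In the language of experimental design, the result bounds the efficiency of $k$-point designs for Kiefer's $\Phi_p$ criterion.

\begin{corollary}\label{cor:sparse}
Let $s>0$, $p=s/(s+1)$ and $k\ge1$. Let $M=\sum_{i=1}^mw_iA_i$, where the $A_i$ are rank-one elements, $w_i>0$ and $\sum_iw_i\le1$. Then some convex combination $M'$ of at most $k$ of the $A_i$ satisfies $\|M'\|_p\ge\kappa_s(r/k)\|M\|_p$.
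\end{corollary}

\begin{proof}
We may assume that $M\succ0$, by passing to a Peirce subalgebra and recalling that $\kappa_s$ is non-increasing. Apply volume sampling to $U_i=w_iA_i$. By Theorem~\ref{thm:logdet}, \eqref{eq:power} and Tonelli's theorem,
\[
\E\|\widehat M\|_p^p\ge\big(\kappa_s(r/k)\|M\|_p\big)^p .
\]
Let $\widehat w=\sum_i\nu_iw_i/\mu_i>0$ and $M'=\widehat M/\widehat w$. Then $M'$ is a convex combination of at most $k$ of the $A_i$, and $\E\widehat w\le1$. Since $p/(1-p)=s$, H\"older's inequality gives
\[
\E\|\widehat M\|_p^p=\E\big[\widehat w^{\,p}\|M'\|_p^p\big]\le\big(\E\|M'\|_p^s\big)^{1-p}.
\]
Thus $\E\|M'\|_p^s\ge(\kappa_s(r/k)\|M\|_p)^s$, and some outcome has the stated property.
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Core-sets for the smallest enclosing element}\label{sec:coreset}

We first express $\OPT_s$ through convex combinations of rank-one elements. For matrices, this is the duality between enclosing ellipsoids and optimal designs~\cite{Puk}. Let $\cM(S)$ be the convex hull of $0$ and all rank-one elements $A$ with $A\preceq C_i$ for some $i\in S$. This set is compact.

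\begin{lemma}\label{lem:dual}
If $Y\succ0$ and $Y\succeq C_i$ for all $i\in S$, then $M\bullet Y^{-1}\le1$ for all $M\in\cM(S)$. Moreover, with $p=s/(s+1)$,
\[
\OPT_s(S)=\max_{M\in\cM(S)}\|M\|_p .
\]
\end{lemma}

\begin{proof}
If $A\preceq Y$ is rank-one, then $P(Y^{-1/2})A\preceq\id$ is rank-one, so its trace $A\bullet Y^{-1}$ is at most $1$. This proves the first claim.

For such a $Y$, write $Y=\sum_ay_aQ_a$. The inner products between two Jordan frames form a doubly stochastic matrix. Concavity of $x^p$ and H\"older's inequality therefore give, for $M\in\cM(S)$,
\[
\Tr M^p\le\sum_a(Q_a\bullet M)^p\le(M\bullet Y^{-1})^p\Big(\sum_ay_a^s\Big)^{1-p}\le\|Y\|_s^p .
\]
By continuity, $\|M\|_p\le\|Y\|_s$ also holds for singular feasible $Y$. Hence $\|M\|_p\le\OPT_s(S)$.

Conversely, let $\delta>0$ and let $M$ maximize $\Tr(M+\delta\id)^p$ over $\cM(S)$, with maximum $T$. Put $Y=T(M+\delta\id)^{1-p}$. The first-order condition gives $A\bullet Y^{-1}\le M\bullet Y^{-1}\le1$ for all $A\in\cM(S)$. For $i\in S$, let $\lambda$ be the largest eigenvalue of $P(Y^{-1/2})C_i$, with primitive idempotent $Q$. The element $A=\lambda P(Y^{1/2})Q$ satisfies $A\preceq C_i$, so it lies in $\cM(S)$ and $\lambda=A\bullet Y^{-1}\le1$. Thus $Y\succeq C_i$ for all $i\in S$, and $\OPT_s(S)\le\|Y\|_s=T^{1/p}$. Now let $\delta\to0$.
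\end{proof}

\begin{theorem}\label{thm:coreset}
Let $\cK$ be a symmetric cone of rank $r$, and let $C_1,\dots,C_n\in\cK$. For every $s>0$ and every $k\ge1$, there is a set $S\subseteq[n]$ with $|S|\le k$ and
\[
\OPT_s(S)\ge\kappa_s(r/k)\,\OPT_s([n]).
\]
\end{theorem}

\begin{proof}
We may assume that some input is nonzero. By Lemma~\ref{lem:dual}, some $M\in\cM([n])$ has $\|M\|_p=\OPT_s([n])$. Corollary~\ref{cor:sparse} gives a convex combination $M'$ of at most $k$ rank-one elements, each dominated by an input. Let $S$ index one such input for each of them. Then $M'\in\cM(S)$, so $\OPT_s(S)\ge\|M'\|_p\ge\kappa_s(r/k)\|M\|_p$.
\end{proof}

We now show that every point of this curve is attained in the limit. Gaussian inputs work because a deviation of the spectrum has probability $\exp(-\Omega(r^2))$, as in~\cite{GZ}, while there are only $\exp(O(r\log r))$ choices of a subset and its weights.

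\begin{theorem}\label{thm:sharp}
Fix $s,c>0$, and let $k=k(r)$ satisfy $r/k\to c$ as $r\to\infty$. There are instances over the real PSD cone of rank $r$, and over the complex one, for which
\[
\max_{|S|\le k}\OPT_s(S)\le\big(\kappa_s(c)+o(1)\big)\,\OPT_s([n]).
\]
\end{theorem}

\begin{proof}
Let $n=r^2$ and $C_i=g_ig_i^*$, where the $g_i$ are independent standard Gaussian vectors with $\E g_ig_i^*=\id$. With probability tending to one, $\|g_i\|^2\le2r$ for all $i$, and $\frac1n\sum_iC_i$ is within $o(1)$ of $\id$ in operator norm~\cite[Ch.~3--4]{Ver}. In that event, Lemma~\ref{lem:dual} gives $\OPT_s([n])^p\ge(1-o(1))r$.

By monotonicity it suffices to treat $|S|=k$. Let $G_S$ be the $r\times k$ matrix with columns $g_i$, $i\in S$. A rank-one element below $C_i$ is a multiple of $C_i$, so Lemma~\ref{lem:dual} gives
\[
\OPT_s(S)^p=\max_{d\in\R^k,\ \|d\|=1}\Tr\big(G_S\diag(d)^2G_S^*\big)^p .
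\]
Fix $\delta>0$. Choose $T$ with $x^p\le T+\delta x$ for all $x\ge0$, and put $\phi(x)=\min\{(x+\delta)^p,T\}$. Then $\phi$ is bounded and concave, $x^p\le\phi(x)+\delta x$, and $\sigma\mapsto\phi(\sigma^2)$ is Lipschitz with a constant $L$ that does not depend on $r$. Define
\[
\Phi(G,d)=\Tr\phi\big(G\diag(d)^2G^*\big).
\]
By Mirsky's inequality, the $\ell_1$ distance between the singular values of two matrices is at most the nuclear norm of their difference. The nuclear norm of a product is at most the product of the Frobenius norms. So, for unit vectors $d$ and $d'$,
\begin{equation}\label{eq:lip}
|\Phi(G,d)-\Phi(G',d')|\le L\big(\|G-G'\|_F+\|G'\|_F\|d-d'\|\big).
\end{equation}
The mean $\E\Phi(G_S,d)$ is a concave symmetric function of $(d_1^2,\dots,d_k^2)$, so it is largest when these are equal. By the Marchenko--Pastur theorem, uniformly in $d$,
\[
\E\Phi(G_S,d)\le\big(\E\phi(\xi_c)+o(1)\big)r\le\big(\E\xi_c^p+\delta^p+o(1)\big)r .
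\]
By \eqref{eq:lip} and Gaussian concentration, $\Phi(G_S,d)$ exceeds its mean by $\delta r$ with probability at most $\exp(-\delta^2r^2/(2L^2))$. There are at most $r^{2k}$ sets $S$, and the unit sphere has a $(1/r)$-net of size at most $(3r)^k$. With probability tending to one, no set and net point have such an excess.

Since $\|G_S\|_F=O(r)$, passing from the net to the sphere costs $O(L)$ by \eqref{eq:lip}. Also, $\Tr(G_S\diag(d)^2G_S^*)\le2r$. Hence, simultaneously for all $S$,
\[
\OPT_s(S)^p\le\big(\E\xi_c^p+\delta^p+3\delta+o(1)\big)r .
\]
Letting $\delta\to0$ slowly completes the proof.
\end{proof}

By \eqref{eq:kappa}, for \eqref{see} the number of inputs needed to retain a fraction $1-\eps$ of the optimum is therefore $\big(\frac1{4\eps}+O(1)\big)r$. This many inputs always suffice, and for each small fixed $\eps$ this many are necessary when $r$ is large.

\subsection{Enclosing all the inputs}\label{sec:enclose}

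For spheres one often asks for more: the optimal sphere of the core-set, slightly enlarged, should contain every input. The argument of~\cite{BHI,BC} uses the fact that moving the center increases the radius quadratically. The next lemma is a version of this fact for symmetric cones. From now on $s=1$, and we write $\OPT$ for $\OPT_1$.

\begin{lemma}\label{lem:growth}
The minimum defining $\OPT(S)$ is attained at a unique element $Y_S$. If $Y\succeq C_i$ for all $i\in S$, then every primitive idempotent $Q$ satisfies
\[
\big(Q\bullet(Y-Y_S)\big)^2\le(Q\bullet Y)\,\big(\Tr Y-\OPT(S)\big).
\]
\end{lemma}

\begin{proof}
Let $\tau=\OPT(S)$. By Lemma~\ref{lem:dual}, some $M\in\cM(S)$ has $\Tr M^{1/2}=\sqrt\tau$. Define $Y_S=(\tau M)^{1/2}$, so that $\Tr Y_S=\tau$. Let $Y\succ0$ be feasible, and put $X=Y-Y_S$. Since $M\bullet Y^{-1}\le1$,
\[
X^2\bullet Y^{-1}=\Tr Y-2\tau+\tau\,M\bullet Y^{-1}\le\Tr Y-\tau .
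\]
For $A,B\in\cK$ we have
\[
A\bullet B=P(Y^{1/2})A\bullet P(Y^{-1/2})B\le(A\bullet Y)(B\bullet Y^{-1}),
\]
because the inner product of two elements of $\cK$ is at most the product of their traces. Take $A=Q$ and $B=P(X)Q$, so that $B\preceq P(X)\id=X^2$. The expression $Q\bullet P(X)Q=2(X\circ Q)\bullet(X\circ Q)-X^2\bullet Q^2$ is symmetric in $X$ and $Q$. It therefore equals $X\bullet P(Q)X=(Q\bullet X)^2$. This proves the inequality for $Y\succ0$, and it extends to all feasible $Y$ by continuity. Applied to a minimizer $Y$, it shows that $Y=Y_S$.
\end{proof}

\begin{theorem}\label{thm:enclose}
Let $\cK$ have rank $r$, let $C_1,\dots,C_n\in\cK$, and let $0<\eps\le1$. There is a set $S$ with $|S|\le2\lceil r/\eps\rceil$ such that
\[
C_i\preceq(1+\eps)\,Y_S+\eps\,\frac{\Tr Y_S}r\,\id\qquad\text{for all }i\in[n].
\]
\end{theorem}

\begin{proof}
We may assume that $\OPT([n])>0$. Put $\eta=\eps^2/r$ and $k=\lceil r/\eps\rceil$. Choose a nonempty $S$ that maximizes $\OPT(S)(1+\eta)^{-|S|}$. By Theorem~\ref{thm:coreset} and \eqref{eq:kappa}, some set of size at most $k$ has value at least $\OPT([n])/(1+\eps)$. Comparing $S$ with that set gives
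\[
(1+\eta)^{|S|-k}\le1+\eps\le(1+\eta)^k,
\]
and so $|S|\le2k$.

Fix $i$ and let $Y=Y_{S\cup\{i\}}$. By the choice of $S$, we have $\Tr Y\le(1+\eta)\Tr Y_S$. For every primitive idempotent $Q$, Lemma~\ref{lem:growth} gives
\[
Q\bullet(Y-Y_S)\le\sqrt{(Q\bullet Y)\,\eta\Tr Y_S}\le\frac{\eps}{1+\eps}\,Q\bullet Y+\frac{1+\eps}{4\eps}\,\eta\Tr Y_S .
\]
Rearranging and using $(1+\eps)^2\le4$, we get $Q\bullet Y\le(1+\eps)\,Q\bullet Y_S+(\eps/r)\Tr Y_S$. The claim follows from self-duality and $C_i\preceq Y$.
\end{proof}

For the second-order cone, $Y_S\preceq(\Tr Y_S)\id$ shows that it is enough to keep the center and multiply the radius by $1+3\eps$. In general, the enlarged element has trace $(1+2\eps)\OPT(S)$. By Theorem~\ref{thm:sharp} and \eqref{eq:kappa}, the order $r/\eps$ in Theorem~\ref{thm:enclose} is therefore optimal.

\subsection{Quantum state discrimination with a small ancilla}\label{sec:quantum}

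Suppose that a source emits the density matrix $\sigma_i$ on $\mathbb C^r$ with probability $q_i$, and put $C_i=q_i\sigma_i$. The primal feasible points of \eqref{see} are the general quantum measurements, and the objective is the probability of guessing $i$. Both programs are strictly feasible, so the best success probability is $\OPT([n])$. A {\em measurement with an $\ell$-dimensional ancilla} attaches a fixed state on $\mathbb C^\ell$, performs a projective measurement on $\mathbb C^r\otimes\mathbb C^\ell$, and guesses from the outcome.

\begin{theorem}\label{thm:quantum}
For every source and every $\ell\ge1$, some measurement with an $\ell$-dimensional ancilla succeeds with probability at least $\kappa_1(1/\ell)\,\OPT([n])$. For each $\ell$, no larger constant is valid in all dimensions, even with classical randomization.
\end{theorem}

\begin{proof}
Let $k=\ell r$. By Lemma~\ref{lem:dual} and Corollary~\ref{cor:sparse}, there are vectors $u_1,\dots,u_k$, labels $i_1,\dots,i_k$ and a probability vector $w$ such that $u_ju_j^*\preceq C_{i_j}$ and
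\[
M'=\sum_jw_ju_ju_j^*\quad\text{satisfies}\quad\big(\Tr\sqrt{M'}\big)^2\ge\kappa_1(1/\ell)\,\OPT([n]).
\]
The $r\times k$ matrix with columns $\sqrt{w_j}\,u_j$ has a polar decomposition $\sqrt{M'}\,O$ with $OO^*=\id$. Let $o_j$ be the columns of $O$. By the Cauchy--Schwarz inequality,
\[
\big(\Tr\sqrt{M'}\big)^2=\Big|\sum_j\sqrt{w_j}\,o_j^*u_j\Big|^2\le\sum_j|o_j^*u_j|^2\le\sum_jo_j^*C_{i_j}o_j .
\]
Add rows to $O$ to make it a $k\times k$ unitary matrix, and identify the first $r$ coordinates with $\mathbb C^r$ tensored with a fixed ancilla vector. Measure in the basis of its columns, and guess $i_j$ on outcome $j$. The last sum above is the success probability of this strategy.

Conversely, a projective measurement in dimension $k$ has at most $k$ outcomes. A deterministic guessing rule therefore uses a set $S$ of at most $k$ labels, and succeeds with probability at most $\OPT(S)$. A randomized strategy is a mixture of such strategies. The instances of Theorem~\ref{thm:sharp}, scaled to total trace one, now prove the second claim.
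\end{proof}

Thus one ancilla qubit always retains $87\%$ of the optimal success probability, and the worst-case relative loss with an $\ell$-dimensional ancilla is $\frac1{4\ell}+O(\ell^{-2})$.

\section{Concluding remark}

The core-sets of the smallest enclosing sphere problem extend to every symmetric cone, and their worst-case quality is given by a moment of the Marchenko--Pastur law of ratio $r/k$. Our constants are optimal as functions of this ratio. We do not determine the best constant for a fixed cone, which can be larger. It also remains open whether a deterministic polynomial-time algorithm can attain the bound of Theorem~\ref{thm:coreset}, and whether either of the two enlargement terms in Theorem~\ref{thm:enclose} can be dropped while keeping the size $O(r/\eps)$.

\end{document}
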